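# The Optimal Separation for Estimating the Number of Components in Sub-Exponential Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far apart the centers of a mixture must be for its number of components to be estimable, when the noise entries are independent and sub-exponential but otherwise unknown. With $n$ observations in dimension $p$, smallest cluster size $s\in[2,n/4]$ and noise level $\sigma$, the minimax squared separation is of order
$$\sigma^2\Big\{\log^2(n/s)+\sqrt{p\log(n/s)/s}\Big\}.$$
A stepwise goodness-of-fit method attains this rate for any number of components and any arrangement of the centers, without knowing $s$. A semidefinite relaxation attains it in polynomial time when $s\asymp n$. For a bounded number of components and $1\ll s\ll n$, we also find the sharp constant, except in part of the window $p\asymp s\log^3(n/s)$.

**Keywords:** Mixture Models, Sub-Exponential Distributions, Stepwise Goodness-of-Fit, Minimax Separation.

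## 1 Introduction

Finite mixtures are a standard description of heterogeneous data (McLachlan and Peel (2004)). Fitting one requires its order $K$, the number of components. Penalized likelihood selects $K$ consistently in fixed parametric models (Keribin (2000); Manole and Khalili (2021)), but such results do not say how large the minimum distance $\Delta$ between centers must be.

Quantitative results mostly concern Gaussian noise with known covariance. Qing (2026) thresholds singular values and needs $\Delta^2\gtrsim\kappa^2(n+p)/s$, where $\kappa$ is the condition number of the matrix of centers. Liu and Zhang (2026) and Gassiat and Naulet (2026) study very close centers, and the latter find the minimax rates for $\sqrt K\Delta\le1$. Both deconvolve the known noise law, which is unavailable here.

The clustering literature gives related bounds. Royer (2017) recovers an unknown $K$ in sub-Gaussian mixtures through exact recovery of the labels, which costs $\Delta^2\gtrsim\sigma^2\log n$. For known $K$, Giraud and Verzelen (2019) obtain partial recovery at $\Delta^2\gtrsim\sigma^2(n+\sqrt{np})/s$. Even et al. (2024) identify the scale $\log K+\sqrt{pK\log K/n}$ for clustering balanced Gaussian mixtures.

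Our starting point is Anonymous (n.d.), which adapts the stepwise goodness-of-fit (StGoF) method of Jin et al. (2022) to sub-exponential mixtures. Its Theorems 2 and 3 give a lower confidence bound for $K$ and consistency. They assume $s\asymp n$, $p=O(n)$, bounded centers, a $K$-th signal singular value much larger than $\sigma(\sqrt n+\sqrt p)$, and $\Delta^2\gg\sigma^2n$. We keep the stepwise scheme and change the score, with the following results.

- The confidence bound holds with no separation. Consistency holds at the minimax separation rate, with no condition on rank, balance, dimension or the size of the centers.
- When $s\asymp n$ and $p=O(n)$, the requirement drops from $\Delta^2\gg\sigma^2n$ to $\Delta^2\gtrsim\sigma^2$, in polynomial time. Exact recovery of the labels is in general impossible at this separation.
- For rare clusters we find the sharp threshold. It is $\Delta=\sigma\log(n/s)$ in low dimension and $\Delta^2=2v\sqrt{p\log(n/s)/s}$ in high dimension, where $v$ bounds the noise variances.

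**Organization.** Section 2 gives the model and the procedures, Section 3 the theorems, and Section 4 their limits. The proofs are in the Supplementary Material.

**Notation.** We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$. For a matrix $H$, the symbols $\|H\|$, $\|H\|_F$, $\|H\|_\infty$ and $\|H\|_{\rm r}$ denote the operator norm, the Frobenius norm, the largest absolute entry, and the largest Euclidean norm of a row or column. For $A\subset[n]$, $1_A$ is its indicator vector, and $\bar X_A,\bar\epsilon_A$ are averages over $A$.

## 2 Model and Methodology

Clusters $C_1,\dots,C_K$ form a partition $\mathcal C$ of $[n]$ and have centers $\theta_1,\dots,\theta_K\in\mathbb R^p$. We observe
$$X_i=P_i+\epsilon_i,\qquad P_i=\theta_k\ \text{ for } i\in C_k .$$
Put $s=\min_k|C_k|$ and $\Delta=\min_{k\ne k'}\|\theta_k-\theta_{k'}\|$, with $\Delta=\infty$ if $K=1$. Two assumptions are in force throughout.

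**Assumption 1.** *The entries $\epsilon_{il}$ are independent and centered, and $\mathbb E\exp(|\epsilon_{il}|/\sigma)\le2$.*

**Assumption 2.** *$s\ge2$.*

Each noise entry may have its own law and variance. For $1\le t\le n$ define
$$L_t=2+\log(n/t),\qquad \rho(t)=L_t^2+\sqrt{pL_t/t}.$$
The function $\rho(t)$ is decreasing and $t\rho(t)$ is increasing.

All partitions below have blocks of size at least two. Let $\nu_t(\mathcal S)$ count the blocks of $\mathcal S$ with fewer than $t$ elements. Let $d(\mathcal S,\mathcal T)$ be the least number of points whose deletion makes $\mathcal S$ and $\mathcal T$ coincide. We use the loss
$$R(\mathcal S)=\sum_{S\in\mathcal S}\frac{|S|}{|S|-1}\sum_{i\in S}\|X_i-\bar X_S\|^2 .$$

**Input:** the data and a cut-off $\lambda$. Start with $m=1$.

(a) **Goodness-of-fit.** For each partition $\mathcal S$ with $m$ blocks, compute
$$\phi(\mathcal S)=\max_{t\in[n]}\ \max_{\mathcal T:\ \nu_t(\mathcal T)=0}\ \frac{R(\mathcal S)-R(\mathcal T)}{\rho(t)\{d(\mathcal S,\mathcal T)+t+t\nu_t(\mathcal S)\}} .$$
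Here $\mathcal T$ may have any number of blocks. Taking $t=1$ and $\mathcal T=\mathcal S$ shows that $\phi\ge0$.

(b) **Clustering.** Let $\phi^{(m)}$ be the smallest of these scores.

(c) **Termination.** If $\phi^{(m)}\le\lambda$ or $m=\lfloor n/2\rfloor$, output $\widehat K_\lambda=m$. Otherwise increase $m$ by one and repeat.

The score measures how much loss can be saved per relocated observation. Computing it takes an exhaustive search, so we also give a convex alternative.

Let $\mathcal Q$ be the set of symmetric nonnegative $n\times n$ matrices with zero diagonal and unit row sums. Put $R(Q)=\frac12\sum_{i,j}Q_{ij}\|X_i-X_j\|^2$. Then $R(\mathcal S)=R(Q_{\mathcal S})$, where $Q_{\mathcal S}$ has entry $1/(|S|-1)$ for distinct $i,j$ in a common block $S$, and zero elsewhere.

(a′) **Semidefinite version.** Let $\widehat M$ minimize
$$R(M)+\lambda(n+\sqrt{np})\operatorname{tr}M$$
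over positive semidefinite matrices whose off-diagonal part lies in $\mathcal Q$. Output the integer $\widetilde K_\lambda$ nearest to $\sum_j\min\{\mu_j,1\}$, where the $\mu_j$ are the eigenvalues of $\widehat M$.

**Remark 1.** Step (a′) modifies the relaxation of Peng and Wei (2007), with the trace penalty of Bunea et al. (2016) and Royer (2017). The zero diagonal makes the terms $\|\epsilon_i\|^2$ cancel from every comparison, so no variance is estimated. Landa et al. (2021) use this property of doubly stochastic matrices, and Ndaoud (2022) uses diagonal deletion for mixtures. Taking the least order compatible with the data as a confidence bound goes back to Donoho (1988).

## 3 Theoretical Guarantee

Below, $c_0,c_1,c_2$ are positive universal constants.

**Theorem 1** (Null case: $m=K$). *With probability at least $1-n^{-5}$, we have $\phi^{(K)}\le c_0\sigma^2$, and hence $\widehat K_\lambda\le K$ for every $\lambda\ge c_0\sigma^2$.*

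**Theorem 2** (Underfitting case: $m<K$). *On the same event,*
$$\min_{m<K}\phi^{(m)}\ge\frac{\Delta^2}{64\rho(s)}-2c_0\sigma^2 .$$
*Hence $\widehat K_\lambda=K$ whenever $\lambda\ge c_0\sigma^2$ and $\Delta^2\ge200\lambda\rho(s)$.*

**Theorem 3** (Polynomial time). *With probability at least $1-n^{-5}$, both statements hold for all $\lambda$.*

*(a) If $\lambda\ge c_1\sigma^2$ and $\Delta^2\ge12\lambda(n+\sqrt{np})/s$, then $\widetilde K_\lambda=K$.*

*(b) If $\lambda\ge6c_1\sigma^2n/s$ and $s>4K$, then $\widetilde K_\lambda\le K$, whatever the centers.*

In the next two theorems, $s$ and $\Delta$ are lower bounds on the cluster sizes and the separation. Consider the models that satisfy these bounds and Assumption 1, have $K\le K_0$, and have all noise variances at most $v$. Write $\mathcal R$ for the minimax risk $\inf_{\widehat K}\sup\mathbb P(\widehat K\ne K)$ over this class.

**Theorem 4** (Optimality). *Let $2\le s\le n/4$, $K_0\ge2$ and $v\ge\sigma^2/4$. If $\Delta^2\le c_2\sigma^2\rho(s)$, then $\mathcal R\ge1/4$.*

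Thus Theorem 2 is optimal up to a universal factor for all such $n,p,s$. Theorem 3(a) is rate-optimal when $s\asymp n$.

**Theorem 5** (Sharp threshold). *Fix $\sigma$, $K_0\ge2$, $0<v\le\sigma^2/4$ and $\gamma\in(0,1)$. Let $s\to\infty$ and $L=\log(n/s)\to\infty$, with $p$ arbitrary, and put*
$$\Delta_*^2=\max_{0\le a\le1}\Big\{\sigma^2a^2L^2+2v\sqrt{(1-a)\,pL/s}\Big\}.$$

*(a) If $\Delta^2\ge(1+\gamma)\Delta_*^2$, then $\mathcal R\to0$.*

*(b) Suppose that $p/(sL^3)\to0$, or $p/(sL^3)\to\infty$, or $s=n^{o(1)}$. If $\Delta^2\le(1-\gamma)\Delta_*^2$, then $\liminf\mathcal R\ge1/2$.*

**Remark 2.** The formula describes how noise imitates a cluster. There are about $e^{sL}$ sets of $s$ observations. A fraction $a$ of this entropy selects points with the value $\sigma aL$ in one heavy-tailed coordinate. The rest selects points whose other coordinates are aligned by chance.

## 4 Discussion

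### 4.1 On the Choice of Cut-Off and the Role of $\sigma$

The scores do not involve $\sigma$. Theorems 1–3 hold for all cut-offs simultaneously, so $\lambda$ may depend on the data. If $\sigma$ is fixed but unknown, any slowly diverging $\lambda$ is eventually valid, at the cost of the same factor in $\Delta^2$. We have not computed the universal constants or run numerical experiments.

### 4.2 Remaining Questions

For $s\ll n$, Theorem 3 needs more separation than Theorem 2, and we do not know the best polynomial-time rate. The estimator behind Theorem 5(a) is an exhaustive search that uses the parameters of the class. The sharp constant remains open for growing $K_0$, and for $p\asymp sL^3$ when $s$ is not $n^{o(1)}$.

## References

Anonymous (n.d.). A stepwise goodness-of-fit method for estimating the number of components in sub-exponential mixtures. Manuscript.

Banks, J., Moore, C., Vershynin, R., Verzelen, N., and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inform. Theory*, 64.

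Berthet, Q. and Rigollet, P. (2013). Optimal detection of sparse principal components in high dimension. *Ann. Statist.*, 41.

Bobkov, S. and Ledoux, M. (1997). Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. *Probab. Theory Related Fields*, 107.

Bunea, F., Giraud, C., Royer, M., and Verzelen, N. (2016). PECOK: a convex optimization approach to variable clustering. arXiv:1606.05100.

Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.*, 38.

Donoho, D. (1988). One-sided inference about functionals of a density. *Ann. Statist.*, 16.

Even, B., Giraud, C., and Verzelen, N. (2024). Computation-information gap in high-dimensional clustering. arXiv:2402.18378.

Gassiat, É. and Naulet, Z. (2026). Minimax estimation of the order of separated Gaussian location mixtures. arXiv:2612.04129.

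Giraud, C. and Verzelen, N. (2019). Partial recovery bounds for clustering with the relaxed K-means. *Math. Stat. Learn.*, 1.

Götze, F., Sambale, H., and Sinulis, A. (2021). Concentration inequalities for polynomials in α-sub-exponential random variables. *Electron. J. Probab.*, 26.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58.

Jin, J., Ke, Z. T., Luo, S., and Wang, M. (2022). Optimal estimation of the number of network communities. *J. Amer. Statist. Assoc.*, 118.

Kearns, M. and Saul, L. (1998). Large deviation methods for approximate probabilistic inference. *Proc. UAI*.

Keribin, C. (2000). Consistent estimation of the order of mixture models. *Sankhyā A*, 62.

Landa, B., Coifman, R., and Kluger, Y. (2021). Doubly stochastic normalization of the Gaussian kernel is robust to heteroskedastic noise. *SIAM J. Math. Data Sci.*, 3.

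Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Liu, X. and Zhang, H. (2026). Model selection and parameter estimation for multidimensional Gaussian mixture models with a common covariance matrix. arXiv:2603.19657.

Manole, T. and Khalili, A. (2021). Estimating the number of components in finite mixture models via the group-sort-fuse procedure. *Ann. Statist.*, 49.

McLachlan, G. and Peel, D. (2004). *Finite Mixture Models*. Wiley.

Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. *Ann. Statist.*, 50.

Peng, J. and Wei, Y. (2007). Approximating K-means-type clustering via semidefinite programming. *SIAM J. Optim.*, 18.

Perry, A., Wein, A., and Bandeira, A. (2020). Statistical limits of spiked tensor models. *Ann. Inst. H. Poincaré Probab. Statist.*, 56.

Qing, H. (2026). Fast estimation of Gaussian mixture components via centering and singular value thresholding. arXiv:2604.19091.

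Royer, M. (2017). Adaptive clustering through semidefinite programming. arXiv:1705.06615.

Székely, G. and Rizzo, M. (2014). Partial distance correlation with methods for dissimilarities. *Ann. Statist.*, 42.

Vershynin, R. (2011). Spectral norm of products of random and deterministic matrices. *Probab. Theory Related Fields*, 150.

# Supplementary Material

By scaling we take $\sigma=1$. Let $W_{ij}=\langle\epsilon_i,\epsilon_j\rangle$ for $i\ne j$, and $W_{ii}=0$.

We use two known inequalities. Each holds with probability at least $1-2e^{-q}$, for any $q\ge1$. The first is Bernstein's:
$$\Big|\sum_{i,l}H_{il}\epsilon_{il}\Big|\lesssim\sqrt q\,\|H\|_F+q\|H\|_\infty. \tag{S.1}$$
The second is the Hanson–Wright inequality of Götze et al. (2021). If $x$ has entries as in Assumption 1 and $A$ is symmetric with zero diagonal, then
$$|x^TAx|\lesssim\sqrt q\|A\|_F+q\|A\|+q^{3/2}\|A\|_{\rm r}+q^2\|A\|_\infty.$$
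Take $A$ block diagonal, with $p$ copies of the off-diagonal part of $(H+H^T)/2$. This gives, for any $n\times n$ matrix $H$,
$$|\langle W,H\rangle|\lesssim(\sqrt{pq}+q)\|H\|_F+q^{3/2}\|H\|_{\rm r}+q^2\|H\|_\infty. \tag{S.2}$$

## S.1 Proof of Theorems 1 and 2

Let $T$ be a nonempty subset of a cluster with center $\theta_T$. Let $u_{iT}$ be the unit vector along $P_i-\theta_T$, or zero if $P_i=\theta_T$. Define
$$r_{iT}=\frac1{|T|}\sum_{j\in T}W_{ij},\qquad\eta_{iT}=|\langle u_{iT},\epsilon_i\rangle|,\qquad\xi_{iT}=|r_{iT}|+\eta_{iT}^2 .$$
The following two lemmas are proved in Sections S.2 and S.3.

**Lemma S.1.** *On an event $\mathcal E$ of probability at least $1-n^{-5}/2$, the following hold for all $t\in[n]$.*

*(a) $|x^TWy|\lesssim t^2\rho(t)$ for all $x,y\in\mathcal K_t=\{x:\|x\|_\infty\le1,\ \|x\|_1\le t\}$.*

*(b) Let $|A|=t$. Suppose that the sets $T_i$, $i\in A$, are all clusters of size at least $t$, or all equal one subset of a cluster, of size at least $t$. Then $\sum_{i\in A}\xi_{iT_i}\lesssim t\rho(t)$.*

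For a partition $\mathcal T$ refining $\mathcal C$, let $T(i)$ be the block containing $i$. Call a block *regular* if it is a whole cluster of size at least $t$, and let $\iota_t$ count the other blocks. Put
$$G(Q)=\sum_{i,j}Q_{ij}\|P_i-P_j\|^2,\qquad h(Q)=\sum_{i,j:\ T(i)\ne T(j)}Q_{ij}.$$

**Lemma S.2.** *On $\mathcal E$, let $\mathcal T$ refine $\mathcal C$ and let $t\in[n]$. There is a symmetric matrix $\widetilde W$ with zero diagonal, $\|\widetilde W\|\le15\|W\|$, and $\widetilde W1_T=0$ for all $T\in\mathcal T$, such that every $Q\in\mathcal Q$ satisfies*
$$R(Q)-R(\mathcal T)\ge\tfrac14G(Q)-\langle\widetilde W,Q\rangle-c_0\rho(t)\{h(Q)+t+t\iota_t\}. \tag{S.3}$$
*Moreover, every partition $\mathcal S$ satisfies*
$$R(\mathcal S)-R(\mathcal T)\ge\tfrac14G(Q_{\mathcal S})-c_0\rho(t)\{d(\mathcal S,\mathcal T)+t+t\iota_t+t\nu_t(\mathcal S)\}. \tag{S.4}$$

**Null case.** Take $\mathcal T=\mathcal C$ in (S.4), so that $\iota_t=\nu_t(\mathcal C)$, and let $\mathcal S$ range over partitions with $\nu_t(\mathcal S)=0$. Since $G\ge0$, we get $\phi(\mathcal C)\le c_0$. This proves Theorem 1.

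**Underfitting case.** Let $\mathcal S$ have $m<K$ blocks. Label each block by a cluster having the largest intersection with it, and call that intersection its *piece*. Call the points outside all pieces *strays*, and let $f$ be their number. Then
$$G(Q_{\mathcal S})\ge\Delta^2\sum_S\frac{|S|^2-\sum_k|S\cap C_k|^2}{|S|-1}\ge\Delta^2f .$$

Suppose that $k_0$ clusters label no block, and that $m_2$ blocks share their label with another block. Counting labels gives $K-k_0\le m-m_2/2$, so $k_0\ge1$ and $m_2<2k_0$. All points of those $k_0$ clusters are strays. Hence $f\ge sk_0\ge s$ and $m_2\le2f/s$.

Build $\mathcal T$ as follows. In a cluster that labels several blocks, keep the pieces of size at least $s$ as blocks, and add the rest of the cluster to one of them. If there is no such piece, or if the cluster labels at most one block, make the whole cluster a block. Then $\mathcal T$ refines $\mathcal C$ and its blocks have size at least $s$. With $t=\lceil s/2\rceil$ we have three bounds.

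- Deleting the strays and the discarded pieces makes the partitions coincide, so $d(\mathcal S,\mathcal T)\le f+sm_2\le3f$.
- Every irregular block comes from a kept piece, so $t\iota_t\le sm_2\le2f$.
- A block of $\mathcal S$ smaller than $t$ with an unshared label leaves more than $s/2$ strays in its cluster. So $\nu_t(\mathcal S)\le m_2+2f/s$, and $t\nu_t(\mathcal S)\le4f$.

By (S.4), $R(\mathcal S)-R(\mathcal T)\ge f\{\Delta^2/4-10c_0\rho(t)\}$. The corresponding denominator in $\phi(\mathcal S)$ is at most $8f\rho(t)$. Since $\rho(t)\le2\rho(s)$ and $\phi\ge0$, Theorem 2 follows. ∎

## S.2 Proof of Lemma S.1

Take $q=8tL_t$. If $\|H\|_F\le t$, $\|H\|_{\rm r}\le\sqrt t$ and $\|H\|_\infty\le1$, then (S.2) gives $|\langle W,H\rangle|\lesssim t^2\rho(t)$.

The extreme points of $\mathcal K_t$ are the signed indicators of $t$-sets. There are at most $(2en/t)^t\le e^{tL_t}$ of them. For (a), apply the bound to $H=xy^T$ for all pairs of extreme points.

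Consider the terms $|r_{iT_i}|$ in (b). Let $x$ be a signed indicator of $A$. In the first case there are at most $(n/t)^t\le e^{tL_t}$ choices of $(T_i)$. The matrix $H_{ij}=t\,x_i1\{j\in T_i\}/|T_i|$ satisfies the three norm bounds, and $\langle W,H\rangle=t\sum_ix_ir_{iT_i}$. In the second case, apply (a) with $y=(t/|T|)1_T$.

Next, $\eta_{iT}$ depends on $T$ only through its cluster, and $K\le n\le e^{tL_t}$. So in each case (S.1), applied to at most $e^{2tL_t}$ linear forms, gives $\sum_{i\in A}\eta_{iT_i}\lesssim tL_t$. Use this bound with $j\le t$ in place of $t$, on the $j$ largest terms. It shows that the $j$-th largest term is $\lesssim L_j$. Therefore
$$\sum_{i\in A}\eta_{iT_i}^2\lesssim\sum_{j\le t}\{L_t+\log(t/j)\}^2\lesssim tL_t^2 .$$

For each $t$ we used four families of at most $e^{2tL_t}$ events. Since $tL_t\ge2+\log n$, the total failure probability is at most $\sum_t8e^{-6tL_t}\le n^{-5}/2$. ∎

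## S.3 Proof of Lemma S.2

We apply the U-centering of Székely and Rizzo (2014) blockwise. Let $\Pi$ be the orthogonal projection onto the span of the vectors $1_T$, and let $\bar r_T$ be the average of $r_{iT}$ over $i\in T$. Define a diagonal matrix $\Gamma$ by
$$\Gamma_{ii}=\frac{|T|}{|T|-1}\bar r_T+\frac{2|T|}{|T|-2}(r_{iT}-\bar r_T),\qquad i\in T.$$
When $|T|=2$ we have $r_{iT}=\bar r_T$, and the second term is omitted. Set $\widetilde W=(I-\Pi)(W+\Gamma)(I-\Pi)$. For $i\in T$,
$$\widetilde W_{ii}=\Big(1-\frac2{|T|}\Big)\Gamma_{ii}-2r_{iT}+\bar r_T+\frac{\bar r_T}{|T|-1}=0 .$$

We have $|\Gamma_{ii}|\le6|r_{iT}|+8|\bar r_T|\le14\|W\|_\infty$, which gives the norm bound. By Lemma S.1(a), $\|W\|_\infty\lesssim\rho(1)\le j\rho(j)$ for all $j\in[n]$. Also $(I-\Pi)/2$ maps $\mathcal K_j$ into itself. So Lemma S.1(a) holds for $\widetilde W$ as well.

**Proof of (S.3).** Since $Q$ is symmetric with unit row sums and zero diagonal,
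$$R(Q)=\tfrac12G(Q)+2\sum_{i,j}Q_{ij}\langle P_i-P_j,\epsilon_i\rangle+\sum_i\|\epsilon_i\|^2-\langle W,Q\rangle .$$
For $Q=Q_{\mathcal T}$ the first two terms vanish. Put $b_{iT}=\sum_{j\in T}Q_{ij}-1\{i\in T\}$. Using $2xy\le x^2/4+4y^2$ and $\eta_{i,T(i)}=0$, the second term is at least $-G(Q)/4-4\sum_{i,T}|b_{iT}|\eta_{iT}^2$.

Write $W'=W+\Gamma$, so that $W'-\widetilde W=\Pi W'+W'\Pi-\Pi W'\Pi$. Since $\langle\widetilde W,Q_{\mathcal T}\rangle=0$,
$$\langle W,Q-Q_{\mathcal T}\rangle=\langle\widetilde W,Q\rangle+\sum_{i,T}b_{iT}\Big(2r'_{iT}-\frac1{|T(i)|}\sum_{k\in T(i)}r'_{kT}\Big),$$
where $r'_{iT}=r_{iT}+1\{i\in T\}\Gamma_{ii}/|T|$. The bracket has absolute value $\lesssim|r_{iT}|+|T(i)|^{-1}\sum_{k\in T(i)}|r_{kT}|$.

It therefore remains to bound $\sum_{i,T}g_{iT}\xi_{iT}$, where
$$g_{iT}=\frac14\Big(|b_{iT}|+\frac1{|T(i)|}\sum_{k\in T(i)}|b_{kT}|\Big).$$
These weights satisfy $\sum_Tg_{iT}\le1$, $\sum_ig_{iT}\le|T|$ and $\sum_{i,T}g_{iT}=h(Q)$.

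We use an elementary fact. Suppose any $t$ of the nonnegative numbers $a_1,\dots,a_n$ sum to at most $ta$, and let $g_i\in[0,1]$. Then $\sum g_ia_i\le a(t+\sum g_i)$, because all but the $t$ largest $a_i$ are at most $a$. Combine this with Lemma S.1(b).

- Taking $a_i$ to be the maximum of $\xi_{iT}$ over regular $T$, the regular blocks together contribute $\lesssim\rho(t)\{t+h(Q)\}$.
- An irregular block with $|T|\ge t$ contributes $\lesssim\rho(t)(t+\sum_ig_{iT})$.
- A block with $|T|<t$ contributes $\lesssim|T|\rho(|T|)\le t\rho(t)$, by the same fact at scale $|T|$.

Summing proves (S.3).

**Proof of (S.4).** Let $F$ be a set of $d=d(\mathcal S,\mathcal T)$ points outside which the partitions coincide. Every pair contributing to $h(Q_{\mathcal S})$ meets $F$, so $h(Q_{\mathcal S})\le2d$.

Put $\alpha_S=\min\{|S|,\min_T|S\triangle T|\}$. Either $S\subset F$, or $S\setminus F=T\setminus F$ for some $T$, and different $S$ give different $T$. Hence $\sum_S\alpha_S\le2d$. Since $\widetilde W1_T=0$, we may replace $1_S$ by $1_S-1_T$ in the quadratic form, and so
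$$|\langle\widetilde W,Q_{\mathcal S}\rangle|\le\sum_S\frac{|1_S^T\widetilde W1_S|}{|S|-1}\lesssim\sum_{S:\ \alpha_S>0}\frac{\alpha_S^2\rho(\alpha_S)}{|S|}\le\sum_S\alpha_S\rho(|S|).$$
A summand is at most $\alpha_S\rho(t)$ if $|S|\ge t$, and at most $t\rho(t)$ otherwise. Inserting this in (S.3) and enlarging $c_0$ gives (S.4). ∎

## S.4 Proof of Theorem 3

**The norm of $W$.** Let $F$ be a fixed matrix with at most $k$ rows. Let $Y$ have at most $n$ columns and entries as in Assumption 1. Theorem 1.1 of Vershynin (2011), valid for independent centered entries with bounded fifth moments, gives $\mathbb E\|FY\|\lesssim\|F\|(\sqrt k+\sqrt n)$. It follows that, for $q\ge1$,
$$(\mathbb E\|FY\|^q)^{1/q}\lesssim\|F\|(\sqrt k+\sqrt n+q). \tag{S.5}$$
Indeed, the entries have tails at most $2e^{-x}$. Symmetrization and comparison (Ledoux and Talagrand (1991), Lemmas 6.3 and 4.6) thus reduce (S.5) to Laplace entries. For those, an $\|F\|$-Lipschitz function differs from its mean by $\lesssim q\|F\|$ in $L^q$ (Bobkov and Ledoux (1997)).

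Let $E_A$ be the noise matrix with the rows outside $A$ set to zero. The matrix $W$ is four times the average of $E_AE_{A^c}^T$ over all $A\subset[n]$. Apply (S.5) conditionally with $F=E_A$, and then with $F=I_p$ and $Y=E_A^T$. This gives
$$(\mathbb E\|W\|^q)^{1/q}\lesssim(\sqrt n+q)(\sqrt n+\sqrt p+q).$$
Markov's inequality with $q=6\log n$ yields $\|W\|\lesssim n+\sqrt{np}$ with probability at least $1-n^{-5}/2$. We work on the intersection of this event with $\mathcal E$.

**The basic inequality.** As in Giraud and Verzelen (2019), we separate the span of the cluster indicators from its complement. Take $\mathcal T=\mathcal C$ and $t=s$ in Lemma S.2. Note that $s\rho(s)\le n\rho(n)\le4(n+\sqrt{np})$. Choose $c_1$ so that $\Lambda=c_1(n+\sqrt{np})/4$ bounds both $\|\widetilde W\|$ and $c_0s\rho(s)$. Put $\kappa=\lambda(n+\sqrt{np})$ and $n_k=|C_k|$.

Let $Q$ be the off-diagonal part of $\widehat M$, let $h=h(Q)$, and define
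$$x_k=\frac1{n_k}\sum_{i\in C_k,\,j\notin C_k}Q_{ij},\qquad y_k=\sum_{i\in C_k}\widehat M_{ii}-\frac{1_{C_k}^T\widehat M1_{C_k}}{n_k}.$$
Both are nonnegative. Their sums over $k$ satisfy $x\le h/s$ and $y=\operatorname{tr}\{(I-\Pi)\widehat M\}$.

The matrix $M^*=\sum_k1_{C_k}1_{C_k}^T/(n_k-1)$ is feasible. The row sum constraint gives
$$z:=\operatorname{tr}\widehat M-\operatorname{tr}M^*=\sum_k\frac{n_k}{n_k-1}(y_k-x_k)\ge y-2h/s .$$
Moreover $G(Q)\ge\Delta^2h$, read as $0$ if $K=1$, and
$$\langle\widetilde W,Q\rangle=\langle\widetilde W,(I-\Pi)\widehat M(I-\Pi)\rangle\le\Lambda y.$$
So (S.3) and the optimality of $\widehat M$ give
$$\Delta^2h/4+\kappa z\le\Lambda(h/s+1+y). \tag{S.6}$$

**Rounding.** Let $\tau=\sum_j\min\{\mu_j,1\}$. The $n-K$ smallest eigenvalues of $\widehat M$ sum to at most $y$, so $\tau\le K+y$. Let $U$ have columns $1_{C_k}/\sqrt{n_k}$. By interlacing and $\widehat M\succeq Q$, the $K$ largest eigenvalues of $\widehat M$ dominate those of $U^TQU$, which are at most one. So $\tau\ge\operatorname{tr}(U^TQU)=K-x$.

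In case (a), $\kappa\ge4\Lambda$ and $s\Delta^2\ge12\kappa$. Then (S.6) gives $(\kappa-\Lambda)(h/s+y)\le\Lambda$, and hence $|\tau-K|\le1/3$.

In case (b), use $h\le n$ and $y\le\operatorname{tr}\widehat M\le z+2n/s$. Then (S.6) gives $(\kappa-\Lambda)z\le4\Lambda n/s$. Since $\kappa\ge24\Lambda n/s$, we get $z<1/4$. Finally $\tau\le\operatorname{tr}\widehat M\le z+K+K/(s-1)<K+1/2$. ∎

## S.5 Proof of Theorem 4

We use Le Cam's bound in the following form. Suppose a model in the class with $K=1$ is at total variation distance $\mathrm{TV}$ from a mixture of models with $K=2$. If the mixing law gives mass $\pi$ to models outside the class, then $\mathcal R\ge(1-\mathrm{TV}-\pi)/2$. We may take $v=1/4$, and it suffices to treat each term of $\rho(s)$ separately.

**A heavy-tailed column.** Let $b_i$ be independent Bernoulli$(w)$ variables. Let $X_{i1}=xb_i+N(0,v/2)$, and let all other entries be independent $N(0,v)$. This is a model with $K=1$. Since $\mathbb Ee^{|N(0,1/4)|}<1.6$ and $\mathbb Ee^{x|b_i-w|}\le\exp\{2w(e^x-1)\}$, it belongs to the class if
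$$w(e^x-1)\le0.1\quad\text{and}\quad wx^2\le v/2. \tag{S.7}$$
Conditionally on $(b_i)$, the same data follow a Gaussian model with two centers at distance $x$.

Take $w=2s/n=2e^{2-L_s}$. By Chebyshev's inequality, both groups have at least $s$ points, except with probability $\pi\le2s/(s+1)^2\le4/9$. Condition (S.7) holds for $x=cL_s$ with $c$ a small universal constant. So $\mathcal R\ge5/18$ if $\Delta\le cL_s$.

**A dense shift.** This is sparse spike detection for the transposed matrix, as in Berthet and Rigollet (2013). Compare pure $N(0,v)$ noise with the same noise plus $(1_A-w1_{[n]})\theta^T$. Here $w=s/n$, $A$ is a uniform $s$-set, and $\theta$ is uniform on $\{\pm\Delta/\sqrt p\}^p$. Let $A'$ be an independent copy of $A$, and put $J=|A\cap A'|$ and $\beta=\Delta^4/(v^2p)$. Then
$$1+\chi^2=\mathbb E\cosh^p\Big\{\frac{\Delta^2(J-sw)}{vp}\Big\}\le\mathbb Ee^{\beta(J-sw)^2/2}.$$
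Exponential moments of $J$ are at most those of a Binomial$(s,w)$ variable (Hoeffding (1963)). The inequality of Kearns and Saul (1998) then gives, for all real $y$,
$$\mathbb Ee^{y(J-sw)}\le e^{sVy^2/2},\qquad V=\frac{1-2w}{2\log\{(1-w)/w\}}\lesssim\frac1{L_s}.$$
Averaging over $y\sim N(0,\beta)$ yields $1+\chi^2\le(1-\beta sV)^{-1/2}$. This is at most $2$ if $\Delta^2\le c\sqrt{pL_s/s}$. Then $\mathrm{TV}\le1/2$ and $\mathcal R\ge1/4$. ∎

## S.6 Proof of Theorem 5(a)

Note that $\Delta_*\ge L$ and $\Delta_*^2\ge2v\sqrt{pL/s}$. Fix a small $\delta\le1/(2K_0)$ with $1/\delta$ an integer, and put
$$\omega=\min(L,s)^{1/8}\to\infty,\qquad\Lambda=(1+\gamma/2)\Delta_*^2 .$$
In this section and the next, $O(\cdot)$ and $o(\cdot)$ may depend on $K_0,v,\delta$. They are uniform over models and over the sets involved.

For disjoint $A,B\subset[n]$, let $D(A,B)$ be the statistic of Chen and Qin (2010). It is the average of $\langle X_i-X_j,X_{i'}-X_{j'}\rangle$ over $i\ne i'$ in $A$ and $j\ne j'$ in $B$. A *core* of a block $S$ is a subset with at least $|S|/\omega$ elements.

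Call a partition *accepted* if it has at most $K_0$ blocks, all of size at least $s$, and satisfies three conditions.

1. Disjoint cores $A,B$ have $D(A,B)>\Lambda$ if and only if they lie in different blocks.
2. If $A,A'$ are cores of one block and $B$ is a core of another, then $D(A,B)\le(1+1/\omega)D(A',B)$.
3. Let $S_1,\dots,S_r$ be distinct blocks of size at least $\delta\omega s$. Let $A_j,B_j\subset S_j$ be disjoint, and put $A=\bigcup_jA_j$. Suppose that $|A|\ge(1-K_0\delta)s$ and that, for all $j$,
$$|A_j|\ge\delta|A|,\qquad|B_j|\ge\delta|S_j|,\qquad D(A_j,B_1)\le(1+1/\omega)^2D(A_j,B_j).$$
Then $D(A,B_1)\le\Lambda$.

The estimator is the least $m$ for which some partition with $m$ blocks is accepted, or $1$ if there is none.

**Step 1: accepted partitions $\mathcal S$ and $\mathcal T$ have equally many blocks.** Assume $\omega\ge1/\delta$. Call $S\in\mathcal S$ and $T\in\mathcal T$ *partners* if $|S\cap T|\ge\delta\max(|S|,|T|)$. Their intersection is then a core of both. By condition 1 for the two partitions, no block has two partners.

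Suppose some block has no partner. Take a largest such block from either partition, say $T\in\mathcal T$. Let $S_1,\dots,S_r$ be the blocks for which $A_j=T\cap S_j$ has at least $\delta|T|$ elements. Then $A=\bigcup_jA_j$ has at least $(1-K_0\delta)|T|$ elements.

Since $T$ has no partner, $|S_j|>|T|$. So $S_j$ has a partner $T_j\ne T$, and we put $B_j=S_j\cap T_j$. Condition 1 for $\mathcal T$ gives $D(A_j,B_j)>\Lambda$. By condition 1 for $\mathcal S$, the set $A_j$ is therefore not a core of $S_j$. Hence $|S_j|>\omega|A_j|\ge\delta\omega s$.

Number the blocks so that $D(A,B_1)=\min_jD(A,B_j)$. Condition 2 for $\mathcal T$ gives
$$D(A_j,B_1)\le(1+1/\omega)D(A,B_1)\le(1+1/\omega)D(A,B_j)\le(1+1/\omega)^2D(A_j,B_j).$$
Condition 3 for $\mathcal S$ now gives $D(A,B_1)\le\Lambda$, contradicting condition 1 for $\mathcal T$. So partnership is a bijection.

**Step 2: $\mathcal C$ is accepted with probability tending to one.** Let $N(A,B)$ be the average of $W_{ij}$ over $i\in A$, $j\in B$, $i\ne j$. Let $\mathcal U$ be the set of unit vectors along differences of centers, so that $|\mathcal U|\le K_0^2$. For $u\in\mathcal U$, obtain $u'$ by setting to zero the entries of modulus above $\Delta_*^{-1/4}$.

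For a set $A$ of size $t$ and a coordinate $l$, put
$$m_l=\frac1t\sum_{i\in A}|\epsilon_{il}|,\qquad U_l=\frac1{t(t-1)}\sum_{i\ne j\in A}\epsilon_{il}\epsilon_{jl},$$
and note that $U_l\le(\bar\epsilon_A)_l^2$. Call $l$ *heavy* for $A$ if $m_l>\sqrt{\Delta_*}$. Let $Y_A$ be the sum of $m_l$ over heavy $l$, and let $Z_A$ be the sum of $U_l$ over the other $l$. The next lemma is proved in Section S.7.

**Lemma S.3.** *With probability tending to one, the following hold.*

*(a) For cores $A,B$ of clusters and $u\in\mathcal U$, we have $N(A,B)=O(\Delta_*^2/\omega^2)$ and $\langle u,\bar\epsilon_A\rangle=O(\omega)$.*

*(b) Let $|A|\ge\delta s/2$. Then $N(A,A)=O(\Delta_*^2)$, and $\langle u',\bar\epsilon_A\rangle=o(\Delta_*)$ for $u\in\mathcal U$. If also $B\subset C_k\setminus A$, $|B|\ge\delta|C_k|$ and $|C_k|\ge\delta\omega s$, then $N(A,B)=o(\Delta_*^2)$.*

*(c) If $|A|\ge(1-K_0\delta)s$, then $Y_A\le2L$ and $Y_A^2+Z_A\le(1+CK_0\delta)\Delta_*^2$, with $C$ universal.*

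For disjoint $A\subset C_k$ and $B\subset C_{k'}$,
$$D(A,B)=\|\theta_k-\theta_{k'}\|^2+2\langle\theta_k-\theta_{k'},\bar\epsilon_A-\bar\epsilon_B\rangle+N(A,A)+N(B,B)-2N(A,B). \tag{S.8}$$
For cores, (a) shows that this is $o(\Delta_*^2)$ if $k=k'$, and $\{1+O(\omega^{-2})\}\|\theta_k-\theta_{k'}\|^2$ otherwise. Conditions 1 and 2 follow.

For condition 3, relabel so that $S_j=C_j$. Put $g_j=\theta_j-\theta_1$ and $x_j=|A_j|/|A|\ge\delta$. Let $\zeta_j$ agree with $\bar\epsilon_{A_j}$ on the coordinates heavy for $A$, and vanish elsewhere. Then
$$\sum_jx_j\|\zeta_j\|_1\le Y_A,\qquad\|\bar\epsilon_{A_j}-\zeta_j\|_\infty\le\sqrt{\Delta_*}/\delta .$$
For $u\in\mathcal U$ we have $\|u-u'\|_1\le\Delta_*^{1/4}$, and hence
$$|\langle u,\bar\epsilon_{A_j}-\zeta_j\rangle|\le|\langle u',\bar\epsilon_{A_j}\rangle|+\Delta_*^{-1/4}\|\zeta_j\|_1+\Delta_*^{3/4}/\delta=o(\Delta_*). \tag{S.9}$$

Insert (S.8), (S.9), (a) and (b) in the hypothesis on $D(A_j,B_1)$. The terms $N(A_j,A_j)$ cancel up to $o(\Delta_*^2)$, leaving
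$$\|g_j+\zeta_j\|^2\le\|\zeta_j\|^2+o(\Delta_*^2+\Delta_*\|g_j\|).$$
Since $\|\zeta_j\|=O(\Delta_*)$, this gives first $\|g_j\|=O(\Delta_*)$, and then $\|g_j+\zeta_j\|\le\|\zeta_j\|+o(\Delta_*)$.

Let $\bar g=\sum_jx_jg_j$ and $\bar\zeta=\sum_jx_j\zeta_j$. Expanding as in (S.8),
$$D(A,B_1)=\|\bar g\|^2+2\langle\bar g,\bar\zeta\rangle+N(A,A)+o(\Delta_*^2).$$
Here excluding $i=i'$ changes the first two terms by only $O(\Delta_*^2/s)$, because all $\langle g_j,g_k\rangle$ and $\langle g_j,\bar\epsilon_{A_k}\rangle$ are $O(\Delta_*^2)$. Finally $N(A,A)=\sum_lU_l\le\|\bar\zeta\|^2+Z_A$, so
$$D(A,B_1)\le\|\bar g+\bar\zeta\|^2+Z_A+o(\Delta_*^2)\le Y_A^2+Z_A+o(\Delta_*^2).$$
By (c), this is eventually at most $\Lambda$ if $CK_0\delta<\gamma/2$. Steps 1 and 2 prove the claim. ∎

## S.7 Proof of Lemma S.3

**(a)** Cut each cluster into fixed chunks with sizes in $[s,2s]$. There are at most $e^{2L}2^{4s}$ pairs $(A',B')$ of subsets of chunks. By (S.2) with $q=3(s+L)$, with probability tending to one they all satisfy
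$$|1_{A'}^TW1_{B'}|\lesssim s\sqrt{pq}+q^2=O(s^2\Delta_*^2/\omega^4).$$
Summing over chunks gives $|1_A^TW1_B|=O(|C_k||C_{k'}|\Delta_*^2/\omega^4)$ for $A\subset C_k$ and $B\subset C_{k'}$. This proves the first claim. For the second,
$$|\langle u,\bar\epsilon_A\rangle|\le\frac{\omega}{|C_k|}\sum_{i\in C_k}|\langle u,\epsilon_i\rangle|=O(\omega)$$
by Chebyshev's inequality.

**(b)** The bound on $N(A,A)$ is Lemma S.1(a). For $t\ge\delta s/2$ there are at most $e^{t(L+O(1))}$ sets of size $t$. So (S.1) with $q=2tL$ gives $|\langle u',\bar\epsilon_A\rangle|\lesssim\sqrt L+L\Delta_*^{-1/4}$ for all of them.

For the last claim, averaging over subsets reduces to $|A|=\lceil\delta s/2\rceil$. Cut $C_k$ into fixed chunks with sizes in $[g,2g]$, where $g=\lceil\delta\omega s\rceil=o(sL)$. There are at most $e^{(1+o(1))sL}$ pairs formed by $A$ and a subset $B'$ of a chunk. By (S.2) with $q=2sL$,
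$$|1_A^TW1_{B'}|\lesssim(\sqrt{pq}+q)\sqrt{sg}+q^{3/2}\sqrt g+q^2=O(sg\Delta_*^2/\sqrt\omega).$$
Sum over the at most $|C_k|/g$ chunks and divide by $|A||B|$.

**(c)** Fix $A$ of size $t\ge(1-K_0\delta)s\ge s/2$. Let $b\in\{0,\delta,2\delta,\dots,1/\delta\}$, and put $y=bL/\Delta_*^2$ and $m_0=\sqrt{\Delta_*}$. Then $ym_0\to0$.

Consider one coordinate and put $V=\sqrt t\,|(\bar\epsilon_A)_l|$, so that $tU_l\le V^2$. Bernstein's inequality gives $\mathbb EV^{12}\lesssim1$. Since $V\le\sqrt t\,m_l$, it also gives $\mathbb P(V>x,\ m_l\le m_0)\le2e^{-cx^2/m_0}$. Hence $\mathbb E[e^{2yV^2};\,m_l\le m_0]=O(1)$.

Now use $e^x\le1+x+x^2/2+x_+^3e^x$, whose quadratic part is positive. We have $\mathbb EU_l=0$ and $\mathbb E(tU_l)^2\le2v^2t/(t-1)$. Bounding the cubic term by Cauchy–Schwarz,
$$\mathbb E[e^{tyU_l};\,m_l\le m_0]\le1+\{1+o(1)\}y^2v^2 .$$
Assumption 1 gives $\mathbb E[e^{(1-\delta)tm_l};\,m_l>m_0]\le2^te^{-\delta tm_0}$. This is $o(1/p)$, because $p=O(s\Delta_*^4)$. By independence of the coordinates, eventually
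$$\mathbb E\exp[t\{yZ_A+(1-\delta)Y_A\}]\le2\exp\{(1+\delta)y^2v^2p\}.$$

There are at most $e^{t(L+2)}$ sets of size $t$. By Markov's inequality and a union bound, with probability tending to one, all $A$ and $b$ satisfy
$$\frac{bZ_A}{\Delta_*^2}+\frac{(1-\delta)Y_A}L\le(1+\delta)\Big(1+\frac{b^2\psi^2}4\Big),\qquad\psi=\frac{2v\sqrt{pL/t}}{\Delta_*^2}\le\sqrt2 .$$
Taking $b=0$ shows that $a=(1-\delta)Y_A/\{(1+\delta)L\}$ lies in $[0,1]$. In particular $Y_A\le2L$. For $b>0$ we get
$$Z_A\le(1+\delta)\Delta_*^2\{(1-a)/b+b\psi^2/4\}.$$
Over real $b>0$, the braces have infimum $\psi\sqrt{1-a}$, approached at $b=2\sqrt{1-a}/\psi$. Rounding this value up to a positive grid point, or replacing it by $1/\delta$ if it is larger, costs at most $\delta$. Therefore
$$Y_A^2+Z_A\le\Big(\frac{1+\delta}{1-\delta}\Big)^2a^2L^2+(1+\delta)\Big\{2v\sqrt{(1-a)pL/t}+\delta\Delta_*^2\Big\}\le(1+CK_0\delta)\Delta_*^2 .\qquad∎$$

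## S.8 Proof of Theorem 5(b)

Fix $\eta>0$, small in terms of $\gamma$. The next lemma is proved in Section S.9.

**Lemma S.4.** *Let $s\to\infty$, $\ell=\log(n'/s)\to\infty$ and $p/(s\ell)\to\infty$. Let $A$ be a uniform $s$-subset of $[n']$. Independently, let $\theta\sim N(0,(\varrho/p)I_p)$, where $\varrho=\{1+o(1)\}\,2(1-\eta)v\sqrt{p\ell/s}$. Then adding $\{1_A-(s/n')1_{[n']}\}\theta^T$ to an $n'\times p$ matrix of independent $N(0,v)$ entries changes its law by $o(1)$ in total variation.*

**Low dimension.** If $p/(sL^3)\to0$, then $\Delta_*/L\to1$. Use the heavy-tailed column of Section S.5 with $w=2s/n$ and $x=(1-\eta)L$. Condition (S.7) eventually holds, and $\pi\to0$.

**High dimension.** If $p/(sL^3)\to\infty$, then $\Delta_*^2=\{1+o(1)\}2v\sqrt{pL/s}$. Apply Lemma S.4 with $n'=n$. The squared separation is $\|\theta\|^2=\{1+o_P(1)\}\varrho$.

**The critical window.** By passing to subsequences, it remains to treat $p\asymp sL^3$ with $\log s=o(L)$. Let $a_*$ attain the maximum defining $\Delta_*^2$, and put
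$$a=\eta+(1-2\eta)a_*,\qquad w=e^{-aL},\qquad x=(1-\eta)aL .$$
Then $a\in[\eta,1-\eta]$, $a\ge(1-\eta)a_*$ and $1-a\ge(1-\eta)(1-a_*)$. The null model has the heavy-tailed column with these parameters, and (S.7) eventually holds.

For the alternative, draw a uniform $s$-set $A$, reset $b_i=1$ on $A$, and add $1_A\theta^T$ to the other $p-1$ columns. Draw $\theta$ as in Lemma S.4, with $\varrho=2(1-\eta)v\sqrt{(1-a)pL/s}$. Given $(A,\theta)$, this is a model with two clusters and centers $(x,\theta)$ and $(xw,0)$. Its squared separation is at least $\{(1-\eta)^4-o_P(1)\}\Delta_*^2$.

Let $I=\{i:b_i=1\}$. The two laws of $I$ satisfy
$$1+\chi^2=\mathbb Ew^{-|A\cap A'|}\le\exp\{s^2/(nw)\}\le\exp(se^{-\eta L})\to1 .$$
Also $|I|=\{1+o_P(1)\}se^{(1-a)L}$. Given $I$, the first column has the same law in both models, and $A$ is a uniform $s$-subset of $I$. So Lemma S.4 applies to the rows in $I$, once we subtract $(s/|I|)1_I\theta^T$.

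That matrix has squared Frobenius norm $s^2\|\theta\|^2/|I|=O_P(sL^2e^{-\eta L})=o_P(1)$. Subtracting it therefore changes the Gaussian law by $o(1)$ in total variation.

In all three cases $\mathrm{TV}+\pi\to0$, so $\liminf\mathcal R\ge1/2$. ∎

## S.9 Proof of Lemma S.4

We use a truncated second moment, following the conditioning arguments of Banks et al. (2018) and Perry et al. (2020). Rescale so that $v=1$. Put $w=s/n'=e^{-\ell}$, and let $f_A$ be the unit vector along $1_A-w1_{[n']}$.

Given $A$, the columns are independent $N(0,I+\beta f_Af_A^T)$, with $\beta=\varrho s(1-w)/p\to0$. The likelihood ratio is
$$\mathcal L_A=(1+\beta)^{-p/2}\exp\Big\{\frac{\beta\|X^Tf_A\|^2}{2(1+\beta)}\Big\}.$$
Put $\kappa=p\beta^2/4=\{1+o(1)\}(1-\eta)^2s\ell$. Under the model given by $A$, $\log\mathcal L_A$ has mean at most $\kappa$ and variance $2\kappa$. So
$$\widetilde{\mathcal L}_A=\mathcal L_A1\{\log\mathcal L_A\le(1+\eta)\kappa\}$$
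has null expectation $1-o(1)$. It suffices to show that the average of $\mathbb E_0\widetilde{\mathcal L}_A\widetilde{\mathcal L}_{A'}$ over independent $A,A'$ is at most $1+o(1)$, since the mixture likelihood ratio then tends to $1$ in $L^1$.

Put $J=|A\cap A'|$, $x=J/s-w$ and $r=\langle f_A,f_{A'}\rangle=x/(1-w)$.

**Overlaps $x\le1/16$.** Eventually
$$\mathbb E_0\mathcal L_A\mathcal L_{A'}=(1-\beta^2r^2)^{-p/2}\le e^{3s\ell x^2}.$$
Each tail of $J/s-w$ at $y$ is at most $\exp\{-s\,\mathrm{kl}(w+y,w)\}$, where $\mathrm{kl}$ is the Bernoulli relative entropy (Hoeffding (1963)). For large $\ell$ we have $\mathrm{kl}(w+y,w)\ge8\ell y^2$ on $[-w,1/16]$. To see this, use $\mathrm{kl}\ge y^2/\{2(w+|y|)\}$ when $|y|\le\ell^{-2}$, and $\mathrm{kl}\ge y(\ell-2\log\ell-1)$ otherwise.

Thus $V=s\ell x^21\{x\le1/16\}$ satisfies $\mathbb P(V\ge z)\le2e^{-8z}$. Also $\mathbb EV\le\ell w\to0$. By uniform integrability, $\mathbb Ee^{3V}\to1$.

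**Overlaps $x>1/16$.** Take $\tau=1/(1+r^2)$. A Gaussian integral gives
$$\log\mathbb E_0(\mathcal L_A\mathcal L_{A'})^\tau=-p\tau\log(1+\beta)-\frac p2\sum_\pm\log\Big\{1-\frac{\tau\beta(1\pm r)}{1+\beta}\Big\}.$$
Expanding in $\beta$, this equals $2\kappa\{\tau^2(1+r^2)-\tau\}+O(p\beta^3)=o(\kappa)$. We have $2(1-\tau)\le r\le J/s$, and eventually $(1+\eta)\kappa\le(1-\eta)s\ell$. The truncation therefore gives
$$\mathbb E_0\widetilde{\mathcal L}_A\widetilde{\mathcal L}_{A'}\le\exp\{2(1-\tau)(1+\eta)\kappa+o(\kappa)\}\le\exp\{(1-\eta)\ell J+o(s\ell)\}.$$
Since $\mathbb P(J=j)\le2^se^{-\ell j}$, these overlaps contribute at most $s2^s\exp\{-\eta s\ell/16+o(s\ell)\}\to0$. ∎
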